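# Optimal transport from Lebesgue to Poisson at infinite cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huesmann and Sturm proved that the Lebesgue measure and a stationary point process have a unique optimal coupling, provided that the mean transportation cost is finite. We remove this proviso for the Poisson process in dimensions $d\ge3$ and every convex function of the distance, however fast it grows. The same holds for a class of compound Poisson and determinantal processes. The optimal coupling is a cyclically monotone factor allocation. For intensity below one we remove the proviso for all ergodic point processes, without convexity, and we show that the optimal maps of bounded regions converge almost surely.

## 1. Introduction and statement of main results

**(a)** A fair allocation divides $\mathbb R^d$ among the points of a point process $\mu$, giving each point a cell whose volume is its multiplicity. It is a special kind of coupling between the Lebesgue measure $\mathfrak L$ and $\mu$. Huesmann and Sturm [HS] singled out one coupling by minimizing the cost per unit volume.

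A *scale* is a continuous, strictly increasing, unbounded function $\vartheta:\mathbb R_+\to\mathbb R_+$ with $\vartheta(0)=0$. Put $c(x,y)=\vartheta(|x-y|)$ and $U=[0,1)^d$. In dimension one we also impose the nondegeneracy condition (2.3) below, which is automatic for $d\ge2$. The mean cost of an equivariant coupling $q$ is
$$\mathfrak C(q)=\mathbb E\int_{\mathbb R^d\times U}c\,dq ,$$
and $\mathfrak c_\infty$ denotes its infimum. The main theorem of [HS] states that, for $\mu$ of unit intensity, there is exactly one minimizer *if $\mathfrak c_\infty<\infty$*.

This hypothesis fails once rare configurations become expensive enough. For the Poisson process it fails in every dimension when $r^{-d}\log\vartheta(r)\to\infty$ [HS, Theorem 1.3]. For $\vartheta(r)=r^b$ it fails when the multiplicity $k$ of a typical point has $\mathbb E k^{1+b/d}=\infty$. We show that a unique best coupling can nevertheless exist.

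**(b)** Two equivariant couplings $q,q'$ can be compared without computing either mean cost. Put $x_0=0$. Let $q$ send $x_{i-1}$ to a point $y_i$ of the process, and pick $x_i$ at random from the mass which $q'$ sends to $y_i$. Along this alternating path, $q'$ costs
$$D_n=\sum_{i=1}^n\big[c(x_i,y_i)-c(x_{i-1},y_i)\big]$$
more than $q$. Suppose that $D_n/n$ converges in law on $[-\infty,\infty]$ and that the limit has a mean, possibly infinite. We call this mean the *relative cost* $\mathfrak D(q'|q)$.

An equivariant coupling $q$ is *optimal* if $\mathfrak D(q'|q)$ exists and is nonnegative for every equivariant coupling $q'$. If $\mathfrak C(q)<\infty$, then $\mathfrak D(q'|q)=\mathfrak C(q')-\mathfrak C(q)$. Hence for $\mathfrak c_\infty<\infty$ this is the notion of [HS]; see Lemma 2.1.

**Theorem 1.1.** *Let $\mu$ be a Poisson process of unit intensity in dimension $d\ge3$, and let $\vartheta$ be any convex scale. Then there is exactly one optimal coupling of $\mathfrak L$ and $\mu$. It is induced by a $c$-cyclically monotone factor allocation $T$. With constants $C,\kappa>0$ depending only on $d$,*
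$$\mathbb P\big(|T(0)|>L\big)\le Ce^{-\kappa r^d}+\frac{\vartheta(r)}{\vartheta(L)}\qquad\text{for all } r,L>0. \tag{1.1}$$

Here "factor" means that $T$ is an equivariant measurable function of $\mu$. For example, let $\vartheta(r)=\exp(r^b)-1$ with $b>d$. Then $\mathfrak c_\infty=\infty$, while (1.1) with $r=L/2$ bounds the tail by $C'e^{-\kappa'L^d}$. Up to the constants no allocation does better, because the ball of radius $L$ may contain no Poisson point.

**(c)** The proof subtracts the divergent part of the cost. A *gauge* is a pair $\varphi=(u,p)$ of equivariant real random functions, $u$ on $\mathbb R^d$ and $p$ on $\operatorname{supp}\mu$, such that almost surely
$$c^\varphi(x,y):=c(x,y)+u(x)-p(y)\ge0$$
for almost every $x$ and all $y\in\operatorname{supp}\mu$. No integrability is required. The *reduced cost* $\mathfrak C^\varphi(q)$ is defined like $\mathfrak C(q)$, with $c^\varphi$ in place of $c$.

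**Theorem 1.2.** *Let $\mu$ be an equivariant point process of unit intensity and $\vartheta$ a scale. Suppose that, possibly on an extension of the probability space, some equivariant coupling has finite reduced cost in some gauge $\varphi$. Then there is exactly one optimal coupling $q$. It minimizes $\mathfrak C^\varphi$, it is induced by a $c$-cyclically monotone factor allocation, and $\mathfrak D(q'|q)>0$ for every other equivariant coupling $q'$.*

The case $\varphi=0$ is the theorem of [HS]. Our main task is to construct gauges, and we do so under two conditions. The first concerns only the scale:
$$\sigma:=\sup_{a,b\ge0}\big[\vartheta(a)+\vartheta(b)-\vartheta(a+b)\big]<\infty. \tag{S}$$
It holds with $\sigma=0$ for convex scales. It also holds for scales which are convex outside a bounded interval.

The second concerns only the process. Put $\alpha=16d^2$. We ask for a constant $C_0$ such that, for all integers $\ell,m\ge1$, all $t>0$ and all disjoint translates $Q_1,\dots,Q_m$ of $[0,\ell)^d$,
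$$\mathbb P\big(|\mu(Q_i)-\ell^d|\ge t\,\ell^{\,d-3/2}\text{ for all }i\big)\le (C_0t^{-\alpha})^m. \tag{F}$$

**Theorem 1.3.** *Let $d\ge2$, let $\mu$ have unit intensity and satisfy* (F), *and let $\vartheta$ satisfy* (S). *Then the hypothesis, and hence the conclusion, of Theorem 1.2 holds.*

For $d\ge3$, condition (F) holds for compound Poisson processes whose multiplicities have $\alpha$ finite moments, and for determinantal processes with Hermitian kernel. For $d=2$ it holds for the Ginibre process. The compound Poisson examples include cases in which a power cost has infinite mean.

**(d)** Below unit intensity one considers *semicouplings*, whose first marginal is only bounded by $\mathfrak L$. The corresponding maps send unused sites to a cemetery $\eth$. In this case neither (S) nor (F) is needed, and local optimality, as defined in Section 2.1, already determines the solution. For bounded $A$ let $T_A$ be the map of the cheapest semicoupling of $\mathfrak L$ and $1_A\mu$ [HS, Theorem 2.1].

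**Theorem 1.4.** *Let $\vartheta$ be any scale. Let $\mu$ be an equivariant point process with $\mathbb E[\mu(U)\mid\mathcal I]<1$ almost surely, where $\mathcal I$ is the invariant $\sigma$-field; for instance, let $\mu$ be ergodic with intensity below one.*

(i) *There is exactly one equivariant locally optimal semicoupling of $\mathfrak L$ and $\mu$. It is induced by a factor map $T$.*

(ii) *Almost surely, for almost every $x$ there is a bounded set $A_x$ such that $T_A(x)=T(x)$ for all bounded $A\supset A_x$.*

For finite mean cost, Theorem 1.2 of [HS] gives convergence in measure of the maps $T_A$, along randomized cubes, to the optimal map constructed there. That map is therefore $T$, and under the present hypothesis (ii) is a stronger statement even when the cost is finite.

**(e)** The theory of [HS] was extended by Huesmann [H] to random first marginals on manifolds. Huesmann and Müller [HM] treated concave scales and first marginals which do not charge small sets. Huesmann and Wachtel [HW] identified the mean cost with the limits of several finite volume problems. The existence and uniqueness results in this line of work assume finite mean cost.

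For two Poisson processes, Holroyd, Janson and Wästlund [HJW] constructed invariant locally optimal matchings for all power costs in $d\ge3$, where the mean cost is finite. On the line they also treated concave powers with infinite mean cost. In the plane, Huesmann, Mattesini and Otto [HMO] proved nonexistence for powers greater than one, and they note that their proof applies to allocations. This is the reason for the restriction $d\ge3$ in Theorem 1.1.

Two questions at unit intensity are not settled here. We do not treat irregular scales which have infinite mean cost and also violate (S). Nor do we claim that the maps $T_A$ converge when $\mathfrak c_\infty=\infty$.

**(f)** Several ideas come from earlier work.

- For measures of finite mass, McCann [M] dispensed with finite cost by using cyclical monotonicity. Nonintegrable dual potentials appear in [BS], and alternating paths are used in [HJW].
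- The route from minimality through local optimality to uniqueness is that of [HS]. A compactness proof of existence is in [H].
- Comparing the discrepancy of a set with the size of its boundary is classical in matching theory [La, LS]. Section 5 adapts the coarse graining of Chalker [C] and of Fisher, Fröhlich and Spencer [FFS] for the random field Ising model.
- Section 6 uses a monotone price construction in the tradition of [OP] and Rockafellar's chain formula [R]. It also uses conservation of mass in the manner of [HHP, LMPU].
- The boundary reservoir in Section 7 is due to Figalli and Gigli [FG].

The main new step is the following. Make all transports of length at most $r$ free of charge. Then every contour of the dual potentials encloses a discrepancy which is large compared with its area. Such contours are rare, whatever the scale. The potentials therefore vanish on most of space and have a stationary limit, which is the gauge.

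### 1.1. Outline

Section 2 collects the definitions and states the contour estimate, Theorem 2.2. That result is deterministic, and its proof is postponed to Section 7. Section 3 proves uniqueness of minimizers of a reduced cost. Section 4 proves Theorem 1.2 and constructs the gauge. Section 5 supplies the probabilistic estimates and completes the proofs of Theorems 1.1 and 1.3. Section 6 proves Theorem 1.4 and depends only on Section 2.1.

## 2. Set-up and basic concepts

We write $|A|$ for $\mathfrak L(A)$, $\complement A$ for the complement of $A$, and $B(z,a)$ for an open ball.

### 2.1. Point processes and couplings

Let $(\Omega,\mathbb P)$ be a completed standard Borel probability space with a measurable, measure preserving flow $\omega\mapsto\omega+z$, $z\in\mathbb R^d$. An *extension* is another such space with a measure preserving map to $\Omega$ which commutes with the flows. Invariant null sets are discarded without comment.

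The point process is $\mu=\sum_{y\in\Xi}k(y)\delta_y$, with $\Xi$ locally finite, $k(y)\in\mathbb N$ and $\mu^{\omega+z}(A+z)=\mu^\omega(A)$. Elements of $\Xi$ are *centers*, and points carrying the first marginal are *sites*. A measurable real function of $\omega$, sites and centers is *equivariant* if it is unchanged when all its arguments are shifted by the same vector.

An equivariant semicoupling has the form $q=\sum_y f(x,y)\,dx\otimes\delta_y$, with an equivariant density $f\ge0$ satisfying
$$\sum_yf(x,y)\le1,\qquad\int f(x,y)\,dx=k(y).$$
It is a coupling if the first relation is an equality almost everywhere. For equivariant $G\ge0$, splitting space into unit cubes and using stationarity gives the mass transport principle
$$\langle G\rangle:=\mathbb E\sum_{y\in\Xi}G(0,y)=\mathbb E\sum_{y\in\Xi\cap U}\int G(x,y)\,dx. \tag{2.1}$$
The same argument applies to functions of several sites and centers: the expected integral with one variable confined to $U$ does not depend on which variable is confined.

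The *partner* $Y$ of the origin equals $y$ with conditional probability $f(0,y)$, and equals $\eth$ with the remaining probability. For an equivariant function $b\ge0$ on the centers, extended by $b(\eth)=0$, formula (2.1) gives
$$\mathbb E\,b(Y)=\mathbb E\sum_{y\in\Xi\cap U}k(y)b(y). \tag{2.2}$$
Consequently, for any real equivariant $h$ with $h(\eth)=0$, the law of $h(Y)$ does not depend on $q$.

We use throughout that ties are negligible:
$$\big|\{x: c(x,y)-c(x,y')=t\}\big|=0\qquad\text{for } y\ne y',\ t\in\mathbb R. \tag{2.3}$$
For $d\ge2$ this always holds. Indeed, $x\mapsto(|x-y|,|x-y'|)$ is a submersion off a line, and $\{(a,b):\vartheta(a)-\vartheta(b)=t\}$ is a null set by Fubini's theorem. For $d=1$ we assume (2.3). It holds for strictly convex and strictly concave scales, and it is also the property on which Lemma 6.1 of [HS] rests.

A semicoupling $q$ is *locally optimal* if almost surely
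$$\sum_{i=1}^nc(x_i,y_i)\le\sum_{i=1}^nc(x_{i+1},y_i) \tag{2.4}$$
whenever $(x_i,y_i)\in\operatorname{supp}q$ for $i\le n$, and $x_{n+1}$ either equals $x_1$ or lies in the support of the unused measure $\mathfrak L-q(\cdot\times\mathbb R^d)$. For couplings this is $c$-cyclical monotonicity. For semicouplings it also includes the sequential monotonicity of [HS, Remark 6.8].

### 2.2. Relative and reduced cost

Let $q,q'$ be equivariant couplings with densities $f,f'$. Given $\omega$, the alternating path of the introduction is the Markov chain in which $y_i$ has distribution $f(x_{i-1},\cdot)$ and $x_i$ has density $f'(\cdot,y_i)/k(y_i)$. The reduced cost is $\mathfrak C^\varphi(q)=\langle fc^\varphi\rangle$.

**Lemma 2.1.** (i) *If $\mathfrak D(q'|q)$ exists, then $\mathfrak D(q|q')=-\mathfrak D(q'|q)$.*

(ii) *If $\mathfrak C^\varphi(q)<\infty$, then $\mathfrak D(q'|q)$ exists and equals $\mathfrak C^\varphi(q')-\mathfrak C^\varphi(q)$.*

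*Proof.* (i) A path $(x_0,y_1,\dots,y_n,x_n)$ has weight $\prod_i f(x_{i-1},y_i)f'(x_i,y_i)/k(y_i)$. By mass transport, the law of $D_n$ is the same whether we put $x_0$ or $x_n$ at the origin. Reversing the path exchanges $q$ and $q'$ and changes the sign of $D_n$.

(ii) By mass transport, $\omega-x_1$ has law $\mathbb P$. The sequence $(\omega-x_{i-1},\,y_i-x_{i-1},\,x_i-x_{i-1})_{i\ge1}$ is therefore stationary. We have
$$D_n=\sum_{i=1}^nc^\varphi(x_i,y_i)-\sum_{i=1}^nc^\varphi(x_{i-1},y_i)+u(x_0)-u(x_n).$$
The two sums have stationary nonnegative terms, with means $\mathfrak C^\varphi(q')$ and $\mathfrak C^\varphi(q)$. By Birkhoff's theorem their averages converge almost surely to limits with the same means, and the second limit is finite. Finally, $u(x_n)$ has the law of $u(x_0)$, so $(u(x_0)-u(x_n))/n\to0$ in probability. ∎

### 2.3. Defects

Let $d\ge2$ and assume (S). Fix $r\ge4\sqrt d$ with $\vartheta(r)>\sigma$, and put
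$$\vartheta_r=(\vartheta-\vartheta(r))_+,\qquad c_r(x,y)=\vartheta_r(|x-y|),\qquad \rho(a)=\vartheta^{-1}(a+\vartheta(r))\quad(a\ge0).$$
Thus $\rho\ge r$. For $a>0$, the inequality $c_r(x,y)<a$ means $|x-y|<\rho(a)$. Since $\vartheta(\rho(a)+\rho(b))\ge a+b+2\vartheta(r)-\sigma$, we have
$$\rho(a+b)<\rho(a)+\rho(b)\qquad(a,b\ge0). \tag{2.5}$$
This is the only consequence of (S) that we use.

Let $s=\lfloor r/(4\sqrt d)\rfloor$, so that $4\sqrt d\,s\le r\le8\sqrt d\,s$. Fix a grid of half-open cubes of side $s$, called *blocks*. We identify a set of blocks with its union, and call it connected if the closure of this union is connected. Choose $\delta=\delta(d)>0$ such that at most $1/\delta$ blocks lie within distance $4\sqrt d\,s$ of a given block.

A *defect of size $n\ge1$* is a pair $(K,\Gamma)$ of finite sets of blocks, with $\Gamma$ connected and $\#\Gamma=n$, such that:

- (D1) if a block of $K$ shares a face with a block outside $K$, then at least one of the two belongs to $\Gamma$;
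- (D2) $\big|\mu(K)-|K|\big|\ge\delta s^dn$.

With $\sup\emptyset=0$, put
$$R(z)=\sup\big\{\sqrt d\,sn:\ \text{some defect }(K,\Gamma)\text{ of size }n\text{ has }\operatorname{dist}(z,\Gamma)\le\sqrt d\,sn\big\}.$$
This function depends on $\mu$ and on the grid, but not on $\vartheta$.

**Theorem 2.2.** *Let $\mu$ be a locally finite counting measure for which $R$ is finite, and let $\Lambda$ be a bounded open cube. There exist a finite measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$ and continuous functions $u,p$ on $\mathbb R^d$ such that:*

(i) *the marginals of $\gamma$ agree on $\Lambda$ with $\mathfrak L$ and $\mu$, respectively;*

(ii) *$p(y)-u(x)\le c_r(x,y)$ for all $x,y$, with equality $\gamma$-almost everywhere;*

(iii) *$-\vartheta_r(R(z))\le p(z)\le u(z)\le\vartheta_r(R(z))$ for all $z$.*

## 3. Uniqueness

In this section we fix a gauge $\varphi$ for which $\inf\mathfrak C^\varphi<\infty$. A *minimizer* is an equivariant coupling which attains this infimum.

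**Proposition 3.1.** *Every minimizer is locally optimal.*

*Proof.* Let $f$ be the density of a minimizer $q$. Fix $n\ge2$ and $L>0$. For sites $x_1,\dots,x_n$ and centers $y_1,\dots,y_n$, with $x_{n+1}=x_1$, put
$$\Delta=\sum_i\big[c(x_i,y_i)-c(x_{i+1},y_i)\big],\qquad w=1_{\{\Delta>0,\ \max_{i,j}|x_i-x_j|\le L\}}\prod_if(x_i,y_i).$$
The value of $\Delta$ does not change if $c$ is replaced by $c^\varphi$.

Define $g^-(x,y)$ by setting $(x_i,y_i)=(x,y)$ in $w$, integrating over the other sites, summing over the other centers, and summing over $i$. Define $g^+(x,y)$ in the same way, with $(x_{i+1},y_i)=(x,y)$. Then $g^+$ and $g^-$ have the same marginals, and $g^-\le Nf$ with $N=n|B(0,L)|^{n-1}$. Hence $f+(g^+-g^-)/N$ is the density of an equivariant coupling.

The quantity $\langle g^-c^\varphi\rangle$ is finite, and mass transport gives
$$\langle g^-c^\varphi\rangle=\langle g^+c^\varphi\rangle+\mathbb E\sum_{y_1,\dots,y_n}\int 1_U(x_1)\,w\,\Delta\,dx_1\cdots dx_n .$$
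By minimality the last term vanishes. As $L$ is arbitrary, almost surely $\Delta\le0$ holds $q^{\otimes n}$-almost everywhere. By continuity it holds on $(\operatorname{supp}q)^n$. ∎

**Proposition 3.2.** *There is at most one minimizer, and it is induced by an equivariant map.*

*Proof.* Let $q$ be a minimizer and let $y\ne y'$ be centers. By (2.4) with $n=2$, the function $c(\cdot,y)-c(\cdot,y')$ is constant on the set of those $x$ for which both $(x,y)$ and $(x,y')$ lie in $\operatorname{supp}q$. By (2.3) this set is null. So the density of $q$ takes only the values $0$ and $1$ almost everywhere, and $q$ is induced by a map. The average of two minimizers is a minimizer, and its density can have this property only if the two coincide. ∎

## 4. Construction of optimal couplings

### 4.1. Minimizing a reduced cost

**Proposition 4.1.** *If $\inf\mathfrak C^\varphi<\infty$, then a minimizer exists.*

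*Proof.* Equivariant functions of $(x,y)$ correspond to functions on $\{(\omega,y):y\in\Xi(\omega)\}$. On this space $\langle\cdot\rangle$ is integration against a $\sigma$-finite measure, which is finite on each set $\{|y|\le L\}$. Take a minimizing sequence of densities $f_j$ with $\langle f_jc^\varphi\rangle\le C$. Since $0\le f_j\le1$, we may assume that $f_j\to f$ weakly\* in $L^\infty$. Testing against $(c^\varphi\wedge L)1_{\{|x-y|\le L\}}$ and letting $L\to\infty$ gives $\langle fc^\varphi\rangle\le\inf\mathfrak C^\varphi$.

It remains to show that no mass is lost. If $\vartheta(L)>2N$, then (2.2) and Markov's inequality give
$$\langle f_j1_{\{|x-y|>L\}}\rangle\le\mathbb P(|u(0)|>N)+\mathbb E\sum_{y\in\Xi\cap U}k(y)1_{\{|p(y)|>N\}}+\frac{C}{\vartheta(L)-2N}.$$
The right side does not depend on $j$, and it is small if first $N$ and then $L$ is large. Thus $\langle f_jG\rangle\to\langle fG\rangle$ for every bounded equivariant $G$. Couplings are characterized by the identities
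$$\langle f\,a(x)\rangle=\mathbb E\,a(0),\qquad\langle f\,b(y)\rangle=\mathbb E\sum_{y\in\Xi\cap U}k(y)b(y) \tag{4.1}$$
for bounded equivariant $a,b$. These pass to the limit. ∎

*Proof of Theorem 1.2.* Let $\Omega'$ be the extension which carries $\varphi$. By Propositions 3.1, 3.2 and 4.1 there is a unique minimizer $q$ on $\Omega'$, induced by a $c$-cyclically monotone map $T$.

This coupling remains the minimizer on every extension $\Omega''$ of $\Omega'$. Indeed, given a coupling density $f''$ on $\Omega''$, let $f'$ be its conditional expectation, defined by $\langle f'G\rangle=\langle f''G\rangle$ for all equivariant $G\ge0$ on $\Omega'$. By (4.1), $f'$ is a coupling density, and it has the same reduced cost as $f''$. By Proposition 3.2 and Lemma 2.1(ii), therefore,
$$\mathfrak D(q|q)=0,\qquad \mathfrak D(q'|q)>0\quad\text{for every }q'\ne q\text{ on every extension of }\Omega'. \tag{4.2}$$

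Now take two copies of $\Omega'$ which are conditionally independent given $\mu$, with the diagonal flow. This space carries two copies $q_1,q_2$ of $q$. If they differed, (4.2) would make both $\mathfrak D(q_1|q_2)$ and $\mathfrak D(q_2|q_1)$ positive, contrary to Lemma 2.1(i). So $T(0)$ coincides with a conditionally independent copy of itself, and is almost surely a function of $\mu$. By equivariance $T$ is a factor. In particular, $q$ is defined on $\Omega$.

By (4.2), $q$ is optimal. No other equivariant coupling $q'$ is optimal, because $\mathfrak D(q|q')<0$. ∎

### 4.2. Construction of a gauge

We adopt the setting of Section 2.3. Extend $\Omega$ by an independent uniform point of $\mathbb R^d/s\mathbb Z^d$, and use this point to position the grid. Then $R$ is equivariant.

**Proposition 4.2.** *Suppose that $\sup_z(R(z)-|z|/2)<\infty$ almost surely. Then on an extension there are a gauge $\varphi=(u,p)$ and an equivariant coupling $q$ with $\mathfrak C^\varphi(q)\le\vartheta(r)$. Moreover, $p\le\vartheta_r(R)$ on $\Xi$ and $u\ge-\vartheta_r(R)$ almost everywhere.*

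*Proof.* (a) For fixed $\omega$, let $S(\omega)$ consist of the pairs $(q,p)$ with the following properties. The measure $q$ is a coupling of $\mathfrak L$ and $\mu^\omega$. The function $p:\Xi\to\mathbb R$ satisfies $|p|\le\vartheta_r(R)$. For $q$-almost every $(x,y)$,
$$p(y)-c_r(x,y)\ge-\vartheta_r(R(x)),\qquad p(y)-c_r(x,y)\ge p(y')-c_r(x,y')\quad\text{for all }y'\in\Xi. \tag{4.3}$$
Such pairs $(x,y)$ satisfy $c_r(x,y)\le\vartheta_r(R(x))+\vartheta_r(R(y))$. By (2.5) this gives $|x-y|\le 2r+R(x)+R(y)$. Hence, with a constant depending only on $\omega$,
$$|y|\le3|x|+C(\omega),\qquad|x|\le3|y|+C(\omega). \tag{4.4}$$

Any sequence in $S(\omega)$ has a subsequence along which, for every center $y$, the numbers $p(y)$ converge and the densities $f(\cdot,y)$ converge weakly\*. The marginals are preserved in the limit because of (4.4). So is (4.3): on the set of sites where one of its inequalities fails in the limit by more than a given $\varepsilon>0$, the approximating densities eventually vanish. Thus $S(\omega)$ is sequentially compact.

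The same argument shows that $S(\omega)$ is nonempty. Apply Theorem 2.2 to cubes $\Lambda\uparrow\mathbb R^d$. The resulting $\gamma$ and $p$ satisfy $|p|\le\vartheta_r(R)$, (4.3) and (4.4). By (4.4), the restriction of $\gamma$ to $\Lambda\times\Lambda$ has the correct marginals on any fixed bounded set once $\Lambda$ is large. A subsequential limit belongs to $S(\omega)$.

(b) Let $Z$ be the product of two compact metrizable spaces. The first consists of the measures on $\mathbb R^d\times\mathbb R^d$ with first marginal at most $\mathfrak L$, in the vague topology. The second consists of the closed subsets of $\mathbb R^d\times\mathbb R$, in the Fell topology. Translations of $\mathbb R^d$ act continuously on $Z$. Identifying $p$ with its graph, we regard $S(\omega)$ as a nonempty compact subset of $Z$. It is defined by countably many Borel conditions on $(\omega,q,p)$, and $S(\omega+z)=S(\omega)+z$.

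Consider the probability measures on $\Omega\times Z$ which have first marginal $\mathbb P$ and under which $\operatorname{dist}(\zeta,S(\omega))$ has integral zero. They form a convex, weakly\* compact subset of the dual of $L^1(\mathbb P;C(Z))$. This set is nonempty by the measurable selection theorem. Translations act on it by commuting continuous affine maps, so the Markov–Kakutani theorem provides a fixed point. The fixed point is an extension of $\Omega$ carrying an equivariant pair $(q,p)\in S(\omega)$.

(c) Put $u(x)=\sup_{y\in\Xi}[p(y)-c_r(x,y)]$. By (4.3), for $q$-almost every $(x,y)$ the supremum is attained at $y$. Since $q$ is a coupling, $u$ is almost everywhere finite and at least $-\vartheta_r(R)$. Redefine $u$ to be $0$ where it is infinite. As $c_r\le c\le c_r+\vartheta(r)$, the pair $\varphi=(u,p)$ is a gauge, and $c^\varphi\le\vartheta(r)$ holds $q$-almost everywhere. ∎

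## 5. Estimates for defects

### 5.1. Coarse graining

Write $X(A)=\mu(A)-|A|$. In this subsection $C$ and $\kappa$ denote positive constants which depend only on $d$ and may change from line to line.

**Proposition 5.1.** *Assume* (F). *There are numbers $\eta_s\to0$ such that, for all large $s$, all $n\ge1$ and every block $b$,*
$$\mathbb P\big(b\in\Gamma\text{ for some defect }(K,\Gamma)\text{ of size }n\big)\le C\eta_s\,n^{-d-2}.$$
*For the Poisson process in $d\ge3$ one can take $\eta_s=Ce^{-\kappa s^d}$.*

*Proof.* Index the blocks by $\mathbb Z^d$, with $b$ at the origin. The *box of level $j$ and index $z$* consists of the blocks with indices in $2^jz+\{0,\dots,2^j-1\}^d$. Let $J$ be the largest integer with $2^{J(d-1)}\le n$.

(a) *Decomposition.* Let $(K,\Gamma)$ satisfy (D1), where $\Gamma\ni b$ is connected and has $n$ blocks. Then $K$ has at most $2dn$ boundary faces. By the isoperimetric inequality, $\#K\le Cn^{d/(d-1)}$. Looking at the extreme blocks of $K$ in each coordinate direction shows that all its indices lie in $[-n,n]^d$.

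Let $g_j$ be obtained by averaging $1_K$ over the boxes of level $j$. Then $1_K=\sum_{j<J}(g_j-g_{j+1})+g_J$, and so
$$X(K)=\sum_{j=0}^J\ \sum_{Q\text{ of level }j}a_QX(Q),\qquad |a_Q|\le1, \tag{5.1}$$
where $a_Q$ is the value on $Q$ of $g_j-g_{j+1}$ if $j<J$, and of $g_J$ if $j=J$. We claim that
$$\sum_{Q\text{ of level }j}|a_Q|\le Cn2^{-j(d-1)}. \tag{5.2}$$
For $j=J$ the sum equals $2^{-Jd}\#K\le C$, which suffices. For $j<J$, consider two boxes of level $j$ which share a face and have the same parent. Telescoping along rows of blocks shows that their averages differ by at most $2^{-j(d-1)}e$, where $e$ is the number of boundary faces of $K$ interior to the parent. Hence $|a_Q|\le d\,2^{-j(d-1)}e$ for each child $Q$. Summing over the parents gives (5.2).

(b) *Counting.* Call a set of $m$ boxes of one level *reachable* if their indices can be ordered as $z_1,\dots,z_m$ so that $\sum_l|z_l-z_{l-1}|_\infty\le2^dn$, where $z_0=0$. For $m\le n$, counting the possible increments shows that the number of reachable sets is at most
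$$2^{dm}\binom{d2^dn+dm}{dm}\le(Cn/m)^{dm}. \tag{5.3}$$

For $i\ge0$ and $0\le j\le J$ put
$$w_{ij}=2^{-2i-j(d-1)},\qquad m_{ij}=\lceil nw_{ij}\rceil\le n .$$
Any $m_{ij}$ boxes of level $j$ with $a_Q\ne0$ form a reachable set. For $j<J$, the parent of each such box meets $\Gamma$ by (D1). There is a walk in $\Gamma$ from $b$, with at most $2n$ steps between touching blocks, which visits all of $\Gamma$. Ordering the boxes along this walk gives total length at most $2n+2m_{ij}\le 2^dn$. For $j=J$ there are $m_{iJ}\le2^{d-1}$ boxes, all with indices in $[-n,n]^d$, so any order will do.

(c) *Thresholds.* For $\varepsilon\in(0,1]$ put $\lambda_{ij}=\varepsilon s^d2^{\,i+j(d-5/4)}$. Let $E_{ij}$ be the event that all boxes in some reachable set of $m_{ij}$ boxes of level $j$ satisfy $|X(Q)|\ge\lambda_{ij}$.

Suppose that no $E_{ij}$ occurs. Then fewer than $nw_{ij}$ boxes of level $j$ have both $a_Q\ne0$ and $|X(Q)|\ge\lambda_{ij}$. By (5.2),
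$$\sum_{Q\text{ of level }j}|a_QX(Q)|\le Cn2^{-j(d-1)}\lambda_{0j}+\sum_{i\ge0}nw_{ij}\lambda_{i+1,j}\le C\varepsilon s^dn2^{-j/4}.$$
Fix $\varepsilon=\varepsilon(d)$ so small that the sum of these bounds over $j$ is less than $\delta s^dn$. Then (5.1) rules out (D2). It therefore suffices to bound $\sum_{i,j}\mathbb P(E_{ij})$.

(d) *Probabilities.* Apply (F) with $\ell=s2^j$ and $t=\varepsilon s^{3/2}2^{i+j/4}$. The probability that $m$ given boxes of level $j$ all satisfy $|X(Q)|\ge\lambda_{ij}$ is at most
$$(\eta_sw_{ij}^{4d})^m,\qquad\text{where } \eta_s=C_0(\varepsilon s^{3/2})^{-\alpha}. \tag{5.4}$$
For the Poisson process in $d\ge3$, Bernstein's inequality bounds the probability for one box by
$$2\exp\big(-\tfrac14\min(\lambda_{ij},\lambda_{ij}^2/|Q|)\big)\le2\exp\big(-\tfrac14\varepsilon^2s^d2^{i+j/4}\big).$$
By independence, the bound in (5.4) then also holds with $\eta_s=Ce^{-\kappa s^d}$.

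Write $w=w_{ij}$ and $m=m_{ij}$. By (5.3) and (5.4), $\mathbb P(E_{ij})\le(C\eta_sw^{3d})^m$. Take $s$ so large that $C\eta_s\le1/2$. Since $m\ge nw$ and $d\ge2$,
$$\mathbb P(E_{ij})\le C\eta_sw^{3d}2^{1-m}\le C\eta_sw^{3d}(nw)^{-d-2}\le C\eta_s\,w\,n^{-d-2}.$$
The numbers $w_{ij}$ are summable, and the claim follows. ∎

**Corollary 5.2.** *Assume* (F) *and let $s$ be large. Then $\sup_z(R(z)-|z|/2)<\infty$ almost surely, and*
$$\mathbb P\big(R(z)>0\text{ for some }z\in U\big)\le C\eta_s .$$

*Proof.* At most $Cn^d$ blocks lie within distance $3\sqrt d\,sn$ of $U$. So the probability that some defect of size $n$ has $\Gamma$ within this distance is at most $C\eta_sn^{-2}$. Summing over $n$ gives the second assertion. By the Borel–Cantelli lemma, almost surely only finitely many sizes $n$ occur in this way. Any defect which contributes to $R(z)$ a value $\sqrt d\,sn>|z|/2$ has $\Gamma$ within distance $3\sqrt d\,sn$ of the origin. This gives the first assertion. ∎

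*Proof of Theorem 1.3.* Choose $r$ so large that $\vartheta(r)>\sigma$ and Corollary 5.2 applies. Then use Proposition 4.2. ∎

### 5.2. Examples and the tail estimate

Suppose that $d\ge3$, that $\mu$ has independent counts in disjoint sets, and that $\mathbb E\mu(U)^\alpha<\infty$. For a cube $Q$ of integer side $\ell$, Rosenthal's inequality gives $\mathbb E|X(Q)|^\alpha\le C\ell^{d\alpha/2}$. Since $d/2\le d-3/2$, Markov's inequality and independence give (F). This covers the Poisson and compound Poisson examples.

Next let $\mu$ be determinantal with Hermitian kernel, and suppose that $\operatorname{Var}\mu(Q)\le C\ell^{2d-3}$. For $d\ge3$ this is automatic, because the variance is at most the mean. For the Ginibre process it holds because the kernel is a projection with Gaussian decay. Counts in disjoint sets are negatively correlated, and every count is distributed as a sum of independent Bernoulli variables [HKPV, Theorem 7]. On the event in (F), at least half of the cubes deviate in the same direction. Apply Bernstein's inequality to the union of those cubes, and sum over the at most $2^m$ choices. The result is the bound $(4e^{-\kappa\min(t,t^2)})^m$, which implies (F).

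*Proof of Theorem 1.1.* Everything except (1.1) follows from Theorem 1.3. By enlarging $C$, it suffices to prove (1.1) for $r\ge r_0(d)$.

Let $\varphi$ be the gauge of Proposition 4.2 for this $r$. The optimal coupling minimizes $\mathfrak C^\varphi$, so $\mathbb E\,c^\varphi(0,T(0))\le\vartheta(r)$. On the event $R(0)=R(T(0))=0$ we have $u(0)\ge0\ge p(T(0))$ almost surely, and thus $c(0,T(0))\le c^\varphi(0,T(0))$. Let $E$ be the event that $R>0$ somewhere on $U$. By Markov's inequality and (2.2),
$$\mathbb P(|T(0)|>L)\le\mathbb P(E)+\mathbb E[\mu(U)1_E]+\frac{\vartheta(r)}{\vartheta(L)}.$$
By Corollary 5.2 and the Cauchy–Schwarz inequality, the first two terms are at most $Ce^{-\kappa r^d}$. ∎

## 6. Semicouplings below unit intensity

In this section we prove Theorem 1.4. Put $\beta=\mathbb E[\mu(U)\mid\mathcal I]<1$. Identities (2.1) and (2.2) also hold conditionally on $\mathcal I$, since indicators of invariant events are equivariant.

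### 6.1. Prices

A *price* is a function $p:\Xi\to[0,\infty)$. We set $p(\eth)=c(x,\eth)=0$. Call $p$ *tame* if every bounded set meets only finitely many of the balls $\{x:c(x,y)<p(y)\}$. Bounded prices are tame.

If $p$ is tame, then by (2.3), for almost every $x$ the function $p(\cdot)-c(x,\cdot)$ has a unique maximizer $T_p(x)$ in $\Xi\cup\{\eth\}$. Let $V_y(p)=|T_p^{-1}(y)|$. We use two properties.

- (P1) If $p\le p'$ are tame and $p(y)=p'(y)$, then $V_y(p')\le V_y(p)$.
- (P2) If $p_j\to p$ pointwise and all these prices lie below one tame price, then for almost every $x$ we have $T_{p_j}(x)=T_p(x)$ for large $j$. Moreover, $V_y(p_j)\to V_y(p)$.

The first is immediate. The second holds because only finitely many centers compete for each site, and the cells of $y$ stay in a fixed ball.

For finite $A\subset\Xi$ and $M\in\mathbb N$, consider the prices with $p\le M1_A$ and $V_y(p)\le k(y)$ for all $y$. This set contains $0$, is compact by (P2), and is closed under maxima by (P1). So it has a largest element $p_{A,M}$, which is nondecreasing in $A$ and in $M$. If $y\in A$ and $p_{A,M}(y)<M$, then
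$$V_y(p_{A,M})=k(y). \tag{6.1}$$
Otherwise, by (P1) and (P2), the price of $y$ could be raised slightly.

The volumes $V_y$ are jointly continuous in the prices and in the positions of the distinct points of $A$. Hence $p_{A,M}$ is upper semicontinuous in these positions, and in particular measurable. Put
$$p_M=\sup_Ap_{A,M},\qquad p_A=\sup_Mp_{A,M},\qquad p=\sup_{A,M}p_{A,M}.$$
Both $p_M$ and $p$ are equivariant measurable functions of $\mu$.

**Lemma 6.1.** *Almost surely $p$ is finite and tame.*

*Proof.* By (P2), $V_y(p_M)\le k(y)$. Mass transport therefore gives $\mathbb P(T_{p_M}(0)=\eth\mid\mathcal I)\ge1-\beta$. Let
$$F=\{x:p(y)\le c(x,y)\text{ for all }y\in\Xi\}.$$
Letting $M\to\infty$ yields $\mathbb P(0\in F\mid\mathcal I)\ge1-\beta>0$. By the spatial ergodic theorem, almost surely $t^{-d}|F\cap tQ|$ has a positive limit as $t\to\infty$, simultaneously for all cubes $Q$ with rational corners. In particular $F$ is nonempty, so $p$ is finite.

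The balls $\{c(\cdot,y)<p(y)\}$ are disjoint from $F$. Suppose that infinitely many of them meet one bounded set. Then their radii $t_j$ tend to infinity, and their centers satisfy $|y_j|\le t_j+C$. Along a subsequence $y_j/t_j$ converges. Hence there is a rational cube $Q$ such that the $j$th ball contains $t_jQ$ for infinitely many $j$. This contradicts the positive density of $F$ in $t_jQ$. ∎

### 6.2. Proof of Theorem 1.4

*Existence and convergence.* By (6.1) and (P2), $V_y(p_A)=k(y)$ for $y\in A$. Put $u_A(x)=\max_{y\in A\cup\{\eth\}}[p_A(y)-c(x,y)]\ge0$. Every semicoupling of $\mathfrak L$ and $1_A\mu$ costs at least
$$\sum_{y\in A}k(y)p_A(y)-\int u_A\,dx,$$
and $T_{p_A}$ attains this value. Thus $T_{p_A}=T_A$.

As $A\uparrow\Xi$ we have $p_A\uparrow p$. By Lemma 6.1 and (P2), $V_y(p)=k(y)$ for all $y$. So the factor map $T=T_p$ induces an equivariant semicoupling $q$. For almost every $x$, either all centers have $p(y)<c(x,y)$, or the center $T(x)$ beats all alternatives by a positive margin. Since $p_A\le p$ and $p_A(T(x))\uparrow p(T(x))$, assertion (ii) follows.

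*Local optimality.* The function $u(x)=\max_{y\in\Xi\cup\{\eth\}}[p(y)-c(x,y)]$ is continuous and nonnegative, and it vanishes on the support of the unused measure. We have $c(x,y)\ge p(y)-u(x)$, with equality on $\operatorname{supp}q$. Hence the right side of (2.4) exceeds the left side by at least $u(x_1)-u(x_{n+1})\ge0$.

*Uniqueness.* Let $q'$ be an equivariant locally optimal semicoupling. Its unused measure has conditional intensity $1-\beta$, so the support $F'$ of that measure is almost surely nonempty. Define
$$p'(y)=\inf\Big\{c(x_1,y)+\sum_{i=1}^n\big[c(x_{i+1},y_i)-c(x_i,y_i)\big]\Big\},$$
where the infimum runs over $n\ge0$, $(x_i,y_i)\in\operatorname{supp}q'$ and $x_{n+1}\in F'$. This function is equivariant. It is measurable, being an infimum of continuous functions over random closed sets.

For $(x,y)\in\operatorname{supp}q'$, inequality (2.4) gives $p'(y)\ge c(x,y)$. In particular $p'$ is real valued. Putting $(x,y)$ at the front of a chain gives $p'(z)-c(x,z)\le p'(y)-c(x,y)$ for every center $z$. For $x\in F'$, the choice $n=0$ gives $p'(z)\le c(x,z)$. Together these facts show that the partner $Y$ of the origin under $q'$ almost surely maximizes $p'(\cdot)-c(0,\cdot)$ over $\Xi\cup\{\eth\}$. Thus
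$$p'(Y)-c(0,Y)\ge p'(T(0))-c(0,T(0)),\qquad p(T(0))-c(0,T(0))\ge p(Y)-c(0,Y).$$
Almost surely the second inequality is strict unless $Y=T(0)$. Adding the two and writing $h=p-p'$, we obtain $h(T(0))\ge h(Y)$, again strictly unless $Y=T(0)$. By (2.2), the real random variables $h(T(0))$ and $h(Y)$ have the same law. They are therefore almost surely equal, and $q'=q$. ∎

## 7. Dual potentials in a bounded cube

This section proves Theorem 2.2, in the notation of Section 2.3.

### 7.1. Transport with a reservoir

Let $D=\complement\Lambda$. This set is connected because $d\ge2$. Add an isolated point $*$ to each of $\overline\Lambda$ and $\Xi\cap\Lambda$, and extend the cost by
$$c_r(z,*)=c_r(*,z)=\vartheta_r(\operatorname{dist}(z,D)),\qquad c_r(*,*)=0 .$$
Consider the transport problem between
$$1_\Lambda\mathfrak L+(\mu(\Lambda)+1)\delta_*\qquad\text{and}\qquad1_\Lambda\mu+(|\Lambda|+1)\delta_* .$$
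The spaces are compact and the cost is continuous. By Kantorovich duality [V, Theorem 5.10], there are a coupling and continuous functions $u_0,p_0$ with $p_0(y)-u_0(x)\le c_r(x,y)$, such that equality holds on the support of the coupling. Every coupling charges $(*,*)$, so we may normalize $u_0(*)=p_0(*)=0$.

Discard the mass at $(*,*)$. In each remaining pair which contains $*$, replace $*$ by a measurably chosen point of $D$ nearest to the other member of the pair. This gives a measure $\gamma$ satisfying (i). Set $u_0=p_0=0$ on $D$. Then $p_0(y)-u_0(x)\le c_r(x,y)$ for $x\in\mathbb R^d$ and $y\in\Xi\cup D$, with equality $\gamma$-almost everywhere. Define on all of $\mathbb R^d$
$$p(z)=\inf_x\big[u_0(x)+c_r(x,z)\big],\qquad u(x)=\sup_z\big[p(z)-c_r(x,z)\big].$$
These functions are bounded and continuous, with $p\ge p_0$ and $u\le u_0$. Hence (ii) holds, and
$$p(z)=\inf_x\big[u(x)+c_r(x,z)\big],\qquad p\le u,\qquad p=u=0\text{ on }D. \tag{7.1}$$
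It remains to prove the two outer bounds in (iii).

### 7.2. Contours

Call $t\ne0$ *regular* if it is not the value of $u$ at a local minimum. All but countably many $t$ are regular. Fix such a $t$ and put
$$O^+=\{u>t\},\qquad O^-=\{p<t\}.$$
Then
$$\operatorname{dist}(\complement O^+,\complement O^-)\ge r. \tag{7.2}$$
Indeed, if $u(x)\le t\le p(z)$ and $|x-z|<r$, then $u\ge t$ on $B(z,r)$, so $x$ is a local minimum with value $t$. In particular, the open sets $O^+$ and $O^-$ cover $\mathbb R^d$. Moreover,
$$B\big(y,\rho(p(y)-t)\big)\subset O^+\ \text{ if }p(y)\ge t,\qquad B\big(x,\rho(t-u(x))\big)\subset O^-\ \text{ if }u(x)\le t. \tag{7.3}$$
This follows from (ii) when the inequalities are strict, and from (7.2) otherwise. By the definition of $u$ and by (7.1), $O^+$ and $O^-$ are the unions of these respective balls. All the balls have radius at least $r$.

Form a graph as follows. Its vertices are the components of $O^+$, called *high*, and the components of $O^-$, called *low*. Its edges are the components of $O^+\cap O^-$, called *contours*. A contour joins the high vertex and the low vertex which contain it. Since $H_1(\mathbb R^d)=0$, the Mayer–Vietoris sequence ends in
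$$0\to H_0(O^+\cap O^-)\to H_0(O^+)\oplus H_0(O^-)\to\mathbb Z\to0 .$$
The map out of $H_0(O^+\cap O^-)$ is the boundary operator of the graph. So exactness says that *the graph is a tree*. The set $D$ lies in one vertex and meets no other. We call this vertex the *root*. It is low if $t>0$ and high if $t<0$.

Fix a contour $G$. Removing it splits the tree into a *plus side*, which contains its high endpoint, and a *minus side*. Let $H^+$ and $H^-$ be the unions of the vertices on the two sides. These sets are open, and
$$H^+\cup H^-=\mathbb R^d,\qquad H^+\cap H^-=G .$$
It follows that a high vertex which meets $H^+$ is on the plus side, and a low vertex which meets $H^-$ is on the minus side.

A point $z\in\partial H^+$ lies in the open set $H^-$, and hence in $\overline G$. It cannot lie in $O^+$, since its high vertex would then meet $G$ and so be contained in $H^+$. The same reasoning applies to $H^-$. Thus $\partial H^\pm\subset\overline G\setminus O^\pm$. A segment from $\complement H^+$ to $\complement H^-$ meets both boundaries, so (7.2) gives
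$$\operatorname{dist}(\complement H^+,\complement H^-)\ge r. \tag{7.4}$$

**Lemma 7.1.** *If $p(y)-u(x)=c_r(x,y)$ and $x\in H^+$, then $y\notin H^-$.*

*Proof.* Suppose first that $u(x)>t$. Then $c_r(x,y)<p(y)-t$, so by (7.3) the points $x$ and $y$ lie in the same high vertex. This vertex meets $H^+$ and is therefore on the plus side. Since $p(y)>t$, the point $y$ lies in no other vertex. Hence $y\notin H^-$.

Suppose next that $p(y)<t$. In the same way, $x$ and $y$ lie in the same low vertex, and $x$ lies in no other. If $y$ were in $H^-$, this vertex would be on the minus side, contradicting $x\in H^+$.

Finally let $u(x)\le t\le p(y)$. Then $x$ lies only in a low vertex and $y$ only in a high vertex. By (2.5),
$$|x-y|\le\rho\big(p(y)-u(x)\big)<\rho\big(p(y)-t\big)+\rho\big(t-u(x)\big).$$
So the two balls in (7.3) overlap, and the two vertices are adjacent. If $y$ were in $H^-$, this edge would join a low vertex on the plus side to a high vertex on the minus side. But the only edge between the two sides is $G$, and its high endpoint is on the plus side. ∎

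Let $H$ be the one of the sets $H^\pm$ whose side does not contain the root. Since $D$ misses $G$, we have $H\subset\Lambda$. Put $K_0=H\setminus G$, which is the complement of the other set. Lemma 7.1 and the marginals of $\gamma$ give
$$|H|\le\mu(K_0)\ \text{ if }H=H^+,\qquad\qquad\mu(H)\le|K_0|\ \text{ if }H=H^-. \tag{7.5}$$

**Lemma 7.2.** *For every $z\in H$ we have $\operatorname{diam}H\le R(z)$.*

*Proof.* Let $\Gamma$ be the set of blocks which meet $G$, and let $n=\#\Gamma$. The set $\Gamma$ is connected. Since $H$ is bounded and $\partial H\subset\overline G$,
$$\operatorname{diam}H\le\operatorname{diam}G\le\sqrt d\,sn .$$
As $G\subset H$, also $\operatorname{dist}(z,\Gamma)\le\sqrt d\,sn$. It therefore suffices to find $K$ such that $(K,\Gamma)$ is a defect.

We first show that *at least $\delta n$ blocks are contained in $G$*. Let $v\in G$. By (7.2), the ball $B(v,r/2)$ is contained in one of the sets $O^\pm$. The point $v$ also lies in a ball of radius at least $r$ which is contained in the other. The intersection of these two balls is convex and contains $v$, so it lies in $G$. It contains a ball of radius $r/4$, and hence a block. Thus every block of $\Gamma$ is within distance $r/2\le4\sqrt d\,s$ of a block contained in $G$. The claim follows from the choice of $\delta$.

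Next, $2\sqrt d\,s<r$. By (7.4), every block which meets $K_0$ is contained in $H$, and so is every block sharing a face with such a block.

If $H=H^+$, let $K$ consist of the blocks which meet $K_0$. They lie in $H$ and are distinct from the blocks contained in $G$. By (7.5),
$$\mu(K)\ge\mu(K_0)\ge|H|\ge|K|+\delta s^dn .$$
A block outside $K$ which shares a face with a block of $K$ lies in $H\setminus K_0=G$. So (D1) and (D2) hold.

If $H=H^-$, let $K$ consist of the blocks contained in $H$. They include all blocks which meet $K_0$ and all blocks contained in $G$. By (7.5),
$$\mu(K)\le\mu(H)\le|K_0|\le|K|-\delta s^dn .$$
A block of $K$ which shares a face with a block outside $K$ cannot meet $K_0$, so it lies in $G$. Again (D1) and (D2) hold. ∎

### 7.3. Proof of Theorem 2.2(iii)

Suppose that $u(z)>0$, and choose a regular $t\in(0,u(z))$. The high vertex $W$ containing $z$ is not the root, because the root is low. Apply Lemma 7.2 to the first contour on the path from $W$ to the root. This gives $\operatorname{diam}W\le R(z)$.

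Let $y$ satisfy $p(y)-c_r(z,y)>t$. The ball $B(y,\rho(p(y)-t))$ contains $z$, and by (7.3) it lies in $W$. Its radius is therefore at most $R(z)$, which gives $p(y)\le t+\vartheta_r(R(z))$. Taking the supremum in the definition of $u$ yields $u(z)\le t+\vartheta_r(R(z))$. Letting $t\downarrow0$ through regular values, we obtain $u(z)\le\vartheta_r(R(z))$. This bound is trivial when $u(z)\le0$.

If $p(z)<0$, choose a regular $t\in(p(z),0)$. Now the root is high, so the low vertex containing $z$ has diameter at most $R(z)$. Whenever $u(x)+c_r(x,z)<t$, the ball $B(x,\rho(t-u(x)))$ lies in this vertex, and hence $u(x)\ge t-\vartheta_r(R(z))$. By (7.1), letting $t\uparrow0$, we obtain $p(z)\ge-\vartheta_r(R(z))$. This bound is trivial when $p(z)\ge0$. ∎
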